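\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\Pr{\mathbb{P}}
\def\Regret{\mathrm{Regret}}
\def\KL{\mathrm{KL}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Regret of Linear Predictive Sampling via a Weighted Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a non-stationary contextual bandit, information is worth acquiring only if it lasts. Zhu, Liu, Kuang and Van Roy expressed this through a regret bound for linear predictive sampling (LinPS) when the parameter follows a reversible Markov chain. Their proof goes through the information ratio and imports its main estimate from the analysis of Thompson sampling. We give a short, self-contained proof with the same constant. It weights the observed reward so that the weighted residual bounds the regret in expectation and the weight has second moment at most the dimension. One change of measure then converts regret into information. We also make explicit the conditions that the original argument uses tacitly, and show that the long-run form of the bound can fail when consecutive parameters share infinite information.
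\end{abstract}

\section{Introduction}

An agent in a changing environment gains little from learning facts that will be obsolete at the next timestep. Predictive sampling \citep{liu} therefore directs exploration toward the future of the environment. For linear contextual bandits whose parameter $\theta_t \in \mathbb{R}^d$ is a reversible Markov chain, \citet[Theorem 1]{zhu} bound the regret of its linear version by
\[
\sqrt{\tfrac d2\, T\left[\I(\theta_2;\theta_1)+(T-1)\,\I(\theta_3;\theta_2\mid\theta_1)\right]}.
\]

Much of the work behind this bound lies in a citation. The original proof reduces regret to information ratios by the Cauchy--Schwarz inequality, replaces the learning target by an optimal action, and appeals to \citet{rvr}. There, the information gain is expanded over pairs of actions and Pinsker's inequality is applied to each pair. The resulting terms form a matrix indexed by actions, which is factored to show that its rank is at most $d$. A singular-value inequality then compares its trace with its Frobenius norm.

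In this work, we replace all of those steps with one identity and one inequality. The identity says that a certain scalar weight turns the features of the played action into those of the target action, on average. The inequality is Hoeffding's lemma followed by Jensen's inequality. What remains is a symmetry and a telescoping sum, each of which has a counterpart in the original proof. The entire argument is in Appendix~\ref{app:main} and takes about a page. The other results of the paper concern the hypotheses of the theorem and play no part in its proof.

\section{Related Work}

\textbf{Non-Stationary Bandit Learning.}
\citet{liu} introduced predictive sampling and the idea of charging regret to information about the future. The algorithm LinPS, the theorem, the use of reversibility to exchange $\theta_t$ with $\theta_{t+2}$, and the telescoping of information about $\theta_{t+2}$ all appear in \citet{zhu}. \citet{min} and \citet{song} bound regret by the entropy of the sequence of optimal actions. Each of these analyses rests on an information ratio.

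\textbf{Converting Regret into Information.}
The constant $d/2$ comes from \citet[Proposition 5]{rvr}. The contextual versions of \citet{neu} and \citet{gouverneur} follow the same matrix argument, the latter with the Donsker--Varadhan inequality in place of Pinsker's. The decoupling method of \citet{zhang} bounds regret by a squared prediction error, which a second inequality must then convert into information. Our proof does not pass through a squared error.

\textbf{Reward Estimators in Bayesian Analysis.}
Closest to our method, \citet{zimmert} insert an unbiased estimator into the Bayesian regret and apply convex duality, which leaves a mirror-descent stability term to be bounded. \citet[Lemma 1]{neu} use importance weights in a similar way for unstructured actions. Our weight comes from the linear estimator of \citet{dani}, and our Lemma~\ref{lem:change} is a conditional variant of the unequal-variance bias bound of \citet{russozou}. These ingredients are known. Our observation is that, once the reward is centered at its posterior mean, they give the constant $d/2$ directly, with no further term to estimate.

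\section{Contextual Bandits}

We work in the setting of the regret analysis of \citet{zhu}. Information is measured in nats.

\subsection{Linear Contextual Bandits}

\begin{definition}[\textbf{Linear Contextual Bandit}]
Fix finite sets $\mathcal{C}$ of contexts and $\mathcal{A}$ of actions, and a known feature map $\phi:\mathcal{C}\times\mathcal{A}\to\mathbb{R}^d$. A linear contextual bandit consists of random contexts $C_t$, parameters $\theta_t\in\mathbb{R}^d$ and rewards $R_{t,c,a}$, for $t\ge0$, with $\E[R_{t,c,a}\mid\theta_t]=\phi(c,a)^\top\theta_t$.
\end{definition}

As usual, a reversible Markov chain is taken to be stationary. For such a chain, $(\theta_t,\theta_{t+1},\theta_{t+2})$ has the same law as both $(\theta_1,\theta_2,\theta_3)$ and $(\theta_3,\theta_2,\theta_1)$.

\subsection{Policy and Performance}

The history is $H_0=C_0$ and $H_{t+1}=(H_t,A_t,R_{t+1,C_t,A_t},C_{t+1})$. A policy draws the action $A_t$ from a distribution determined by $H_t$. Given $H_t$, this draw is independent of the context, parameter and reward processes.

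\begin{definition}[\textbf{Regret}]
With $R_{t+1,*}=\max_{a\in\mathcal{A}}\E[R_{t+1,C_t,a}\mid C_t,\theta_t]$, let
\[
\Regret(T)=\sum_{t=0}^{T-1}\E\left[R_{t+1,*}-R_{t+1,C_t,A_t}\right],
\qquad
\overline{\Regret}=\limsup_{T\to\infty}\frac{\Regret(T)}{T}.
\]
\end{definition}

The benchmark sees the context, as it does in the proof of \citet{zhu}. Removing $C_t$ from the conditioning can only lower $\E[R_{t+1,*}]$, so our upper bounds cover that reading of their definition too.

The original statement leaves three modeling conditions implicit. For all $t$, $c$ and $a$:
\begin{itemize}
\item[(A1)] \emph{The parameter is the state.} Given $\theta_t$, the history $H_t$ is independent of $(\theta_{t+1},\theta_{t+2})$. Moreover, $\E[R_{t+1,c,a}\mid H_t,\theta_t,\theta_{t+1},\theta_{t+2}]=\phi(c,a)^\top\theta_{t+1}$.
\item[(A2)] \emph{Rewards are normalized.} They lie in a fixed interval of length one.
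\item[(A3)] \emph{Contexts are exogenous.} $C_t$ is independent of $\theta_t$.
\end{itemize}
The original proof uses (A1) when it removes the history from the conditioning. It uses (A2) through \citet{rvr}, where this is Assumption 1. It relies on (A3) when it reverses time with the context held fixed. Conditions (A1) and (A3) hold in the usual model, in which the context process is independent of the chain and each reward is generated from the current parameter with fresh noise. Section~\ref{sec:conditions} examines all three.

\section{Linear Predictive Sampling}

Let
\[
\alpha_t(h,z)\in\argmax_{a\in\mathcal{A}}\E[R_{t+1,C_t,a}\mid H_t=h,\ \theta_{t+2}=z].
\]
Ties are broken by any measurable rule; for a randomized rule, count its seed as part of $H_t$. At timestep $t$, LinPS
\begin{enumerate}
\item draws $\hat\theta_{t+2}$ from $\Pr(\theta_{t+2}\in\cdot\mid H_t)$, and
\item plays $A_t=\alpha_t(H_t,\hat\theta_{t+2})$.
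\end{enumerate}

\subsection{Theoretical Insights}

Call $\alpha_t(H_t,\theta_{t+2})$ the \emph{target action}. By reversibility, $\theta_{t+2}$ predicts the next reward as well as $\theta_t$ does, so the target action earns at least the benchmark on average. Given the history, LinPS plays an independent copy of the target action.

In a multi-armed bandit, one would estimate the reward of the target action by importance weighting. The weight is $1/\Pr(A_t=a\mid H_t)$ if the played and target actions both equal $a$, and zero if they differ. Its second moment is at most the number of arms. The linear analogue is
\[
K=X_*^\top\Sigma^{+}X,\qquad \Sigma=\E[XX^\top\mid H_t],
\]
where $X$ and $X_*$ are the features of the played and target actions and $\Sigma^+$ is the pseudoinverse. Its second moment is at most $d$. The expected product of $K$ with the centered reward equals the advantage of the target action over the played one. Once the history and the action are fixed, $K$ depends only on $\theta_{t+2}$. The advantage can therefore be large only if the reward is informative about $\theta_{t+2}$.

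\subsection{Theoretical Analysis}

\begin{theorem}[\textbf{LinPS Regret Bound}; \citealp{zhu}]\label{thm:main}
Let $\{\theta_t\}$ be a reversible Markov chain, and assume (A1)--(A3). For every $T\ge1$, LinPS satisfies
\[
\Regret(T)\le\sqrt{\tfrac d2\,T\left[\I(\theta_2;\theta_1)+(T-1)\,\I(\theta_3;\theta_2\mid\theta_1)\right]}.
\]
If $\I(\theta_2;\theta_1)<\infty$, then also $\overline{\Regret}\le\sqrt{\tfrac d2\,\I(\theta_3;\theta_2\mid\theta_1)}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It also avoids two difficulties in the original argument. That argument exchanges $\theta_t$ and $\theta_{t+2}$ conditionally on the whole history, although the history generally breaks the symmetry between them. It then treats LinPS as sampling the maximizer of $\E[R_{t+1,c,a}\mid\theta_{t+2}]$, although LinPS also conditions on $H_t$. We make the exchange before conditioning on the history, and use the target action that LinPS does sample.

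The bound on the rewards enters the constant only through Hoeffding's lemma. Suppose instead that rewards are integrable and that, given $(H_t,A_t)$, the centered reward is sub-Gaussian with variance proxy $\sigma^2$. The same proof, with $\sigma^2/2$ in place of $1/8$, gives Theorem~\ref{thm:main} with $2\sigma^2d$ in place of $d/2$.

\subsection{The Role of the Conditions}\label{sec:conditions}

The inequality is false if either (A1) or (A2) is simply deleted. In both examples below, $d=1$ and $\mathcal{A}=\{-1,1\}$.

\begin{example}[\textbf{Contexts That Depend on the Future}]
Let the $\theta_t$ be i.i.d.\ uniform on $\{\pm\frac12\}$, with $C_t=4\theta_t\theta_{t+1}$, $\phi(c,a)=ca$ and $R_{t,c,a}=ca\theta_t$. Only (A1) fails. Since $R_{1,C_0,a}=a\theta_0$ and $C_0$ is independent of $\theta_0$, we have $\Regret(1)=\frac12$. The bound is $0$.
\end{example}

\begin{example}[\textbf{Unnormalized Rewards}]
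Take one context, let $\theta_t=\theta_0$ be uniform on $\{\pm1\}$, and let action $a$ earn $a\theta_0$. Only (A2) fails. Here $\Regret(1)=1$, while the bound is $\sqrt{(\log2)/2}<1$.
\end{example}

\citet{zhu} state the long-run bound without requiring $\I(\theta_2;\theta_1)<\infty$. This condition is needed to deduce it from the finite-horizon bound, and no other argument can remove it.

\begin{proposition}[\textbf{Failure of the Unrestricted Long-Run Bound}]\label{prop:infinite}
For every $\varepsilon>0$, there is a linear contextual bandit with a reversible Markov parameter that satisfies (A1)--(A3) and $d\,\I(\theta_3;\theta_2\mid\theta_1)<\varepsilon$, in which every policy has $\overline{\Regret}>\frac14-\varepsilon$.
\end{proposition}

By contrast, (A3) and reversibility can both be dropped at a small cost.

\begin{theorem}[\textbf{Dependent Contexts and Irreversible Chains}]\label{thm:general}
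Let $\{\theta_t\}$ be a stationary Markov chain, and assume (A1) and (A2). For every $T\ge1$, LinPS satisfies
\[
\Regret(T)\le\sqrt{\tfrac{d+1}2\,T\left[\I(\theta_2;\theta_1)+T\,\I(\theta_3;\theta_2\mid\theta_1)\right]}.
\]
\end{theorem}

\section{Conclusion and Future Work}

We have not determined whether a reversible chain with dependent contexts admits the constant $d$ of Theorem~\ref{thm:main} in place of $d+1$. It would also be useful to know how the weight $K$ behaves when the posterior is only approximated, as it is by an ensemble.

For exact sampling, the LinPS regret bound follows from weighting the observed reward and changing measure once per timestep. Neither an information ratio nor a matrix inequality is required.

\begin{thebibliography}{99}

\bibitem[Dani et~al.(2007)]{dani}
Dani, V., Hayes, T.~P., and Kakade, S.~M. (2007). The price of bandit information for online optimization. \emph{Advances in Neural Information Processing Systems}, 20.

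\bibitem[Gouverneur et~al.(2023)]{gouverneur}
Gouverneur, A., Rodr\'iguez-G\'alvez, B., Oechtering, T.~J., and Skoglund, M. (2023). Thompson sampling regret bounds for contextual bandits with sub-Gaussian rewards. arXiv:2304.13593.

\bibitem[Gray(2011)]{gray}
Gray, R.~M. (2011). \emph{Entropy and Information Theory}. Springer, second edition.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Kipnis and Varadhan(1986)]{kipnis}
Kipnis, C. and Varadhan, S.~R.~S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Communications in Mathematical Physics}, 104:1--19.

\bibitem[Lattimore and Szepesv\'ari(2020)]{book}
Lattimore, T. and Szepesv\'ari, C. (2020). \emph{Bandit Algorithms}. Cambridge University Press.

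\bibitem[Liu et~al.(2022)]{liu}
Liu, Y., Kuang, X., and Van~Roy, B. (2022). Non-stationary bandit learning via predictive sampling. arXiv:2205.01970.

\bibitem[Min and Russo(2023)]{min}
Min, S. and Russo, D. (2023). An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452.

\bibitem[Neu et~al.(2022)]{neu}
Neu, G., Olkhovskaya, J., Papini, M., and Schwartz, L. (2022). Lifting the information ratio: An information-theoretic analysis of Thompson sampling for contextual bandits. \emph{Advances in Neural Information Processing Systems}, 35. arXiv:2205.13924.

\bibitem[Russo and Van~Roy(2016)]{rvr}
Russo, D. and Van~Roy, B. (2016). An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17. arXiv:1403.5341.

\bibitem[Russo and Zou(2015)]{russozou}
Russo, D. and Zou, J. (2015). How much does your data exploration overfit? Controlling bias via information usage. arXiv:1511.05219.

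\bibitem[Song et~al.(2026)]{song}
Song, Y., Russo, A., and Pacchiano, A. (2026). Future information-directed sampling for Bayesian nonstationary bandits. arXiv:2609.33981.

\bibitem[Zhang(2021)]{zhang}
Zhang, T. (2021). Feel-good Thompson sampling for contextual bandits and reinforcement learning. arXiv:2110.00871.

\bibitem[Zhu et~al.(2023)]{zhu}
Zhu, Z., Liu, Y., Kuang, X., and Van~Roy, B. (2023). Non-stationary contextual bandit learning via neural predictive ensemble sampling. arXiv:2310.07786.

\bibitem[Zimmert and Lattimore(2019)]{zimmert}
Zimmert, J. and Lattimore, T. (2019). Connections between mirror descent, Thompson sampling and the information ratio. \emph{Advances in Neural Information Processing Systems}, 32. arXiv:1905.11817.

\end{thebibliography}

\appendix

\section{Technical Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the chain rule and the data-processing inequality for mutual information \citep{gray}. We also use Hoeffding's lemma \citep{hoeffding}: if $Y$ lies in an interval of length one, then $\E[e^{u(Y-\E Y)}]\le e^{u^2/8}$ for every real $u$. We begin with an inequality that does not involve bandits.

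\begin{lemma}[\textbf{Weighted Change of Measure}]\label{lem:change}
If $Y$ lies in an interval of length one and $W$ is a square-integrable function of $(U,V)$, then
\[
\E\big[W\,(Y-\E[Y\mid V])\big]\le\tfrac18\E[W^2]+\I(U;Y\mid V).
\]
\end{lemma}

\begin{proof}
Let $P$ be the law of $(U,V,Y)$, and let $Q$ be the law obtained by redrawing $Y$ given $V$ alone. Then $\KL(P\|Q)=\I(U;Y\mid V)$, which we may assume finite. For any $P$-integrable $f$, Jensen's inequality gives the Donsker--Varadhan bound
\begin{equation}\label{eq:dv}
\E_P[f]-\KL(P\|Q)=\E_P\Big[\log\frac{e^f}{dP/dQ}\Big]\le\log\E_Q[e^f].
\end{equation}
Take $f=W(Y-\E[Y\mid V])-W^2/8$. Hoeffding's lemma, applied under $Q$ given $(U,V)$, shows that $\E_Q[e^f]\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\I(\theta_2;\theta_1)$ is finite. By the Markov property it is at least $\Delta=\I(\theta_3;\theta_2\mid\theta_1)$. Fix $t$ and write
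\[
R=R_{t+1,C_t,A_t},\qquad X=\phi(C_t,A_t),\qquad X_*=\phi\big(C_t,\alpha_t(H_t,\theta_{t+2})\big).
\]
Given $H_t$, the vector $X$ has the same law as $X_*$ and is independent of the parameters.

\medskip\noindent\textbf{Step 1: Reverse time.}
Let $\psi(C_t,\theta_t)$ be the feature vector of an action that attains $R_{t+1,*}$. By (A1) and (A3), $C_t$ is independent of $(\theta_t,\theta_{t+1},\theta_{t+2})$. Hence
\begin{equation}\label{eq:reverse}
\E[R_{t+1,*}]=\E[\psi(C_t,\theta_t)^\top\theta_{t+1}]=\E[\psi(C_t,\theta_{t+2})^\top\theta_{t+1}]\le\E[X_*^\top\theta_{t+1}].
\end{equation}
The equalities use (A1) and reversibility, in that order. The inequality holds because $\alpha_t$ is the best decision rule based on $(H_t,\theta_{t+2})$.

\medskip\noindent\textbf{Step 2: Weight the reward.}
Let $\Sigma=\E[XX^\top\mid H_t]=\E[X_*X_*^\top\mid H_t]$ and $K=X_*^\top\Sigma^+X$. A random vector lies almost surely in the range of its second-moment matrix, so averaging over $X$ gives
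\begin{equation}\label{eq:weight}
\E[KX\mid H_t,\theta_{t+1},\theta_{t+2}]=\Sigma\Sigma^+X_*=X_*.
\end{equation}
Put $m=\E[\theta_{t+1}\mid H_t]$, so that $\E[R\mid H_t,A_t]=X^\top m$.\footnote{Only the projection of $\theta_{t+1}$ onto the span of the finitely many feature vectors matters here. It is integrable because each $\phi(c,a)^\top\theta_{t+1}$ is, so $m$ can be defined from that projection.} By (A1) and \eqref{eq:weight},
\begin{align*}
\E[K(R-X^\top m)]&=\E[KX^\top(\theta_{t+1}-m)]=\E[X_*^\top(\theta_{t+1}-m)]=\E[X_*^\top\theta_{t+1}-R],\\
\E[K^2]&=\E[X_*^\top\Sigma^+(KX)]=\E[X_*^\top\Sigma^+X_*]=\E[\operatorname{tr}(\Sigma^+\Sigma)]\le d.
\end{align*}
The first line ends by using $\E[X_*^\top m]=\E[X^\top m]=\E[R]$. For $\lambda>0$, apply Lemma~\ref{lem:change} with $Y=R$, $U=\theta_{t+2}$, $V=(H_t,A_t)$ and $W=\lambda K$:
\begin{equation}\label{eq:step}
\E[X_*^\top\theta_{t+1}-R]\le\frac{\lambda d}{8}+\frac{g_t}{\lambda},
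\qquad\text{where } g_t=\I(\theta_{t+2};R\mid H_t,A_t).
\end{equation}

\medskip\noindent\textbf{Step 3: Sum over time.}
Let $J_t=\I(\theta_{t+1};H_t)$. The chain rule gives
\begin{equation}\label{eq:chain}
\I(\theta_{t+2};H_t)+g_t\le J_{t+1},
\qquad
J_t\le\I(\theta_{t+2};H_t)+\I(\theta_{t+1};H_t\mid\theta_{t+2}).
\end{equation}
By (A1) and data processing, the last term is at most $\I(\theta_{t+1};\theta_t\mid\theta_{t+2})$, which equals $\Delta$ by reversibility. Likewise $J_t\le\I(\theta_{t+1};\theta_t)=\I(\theta_2;\theta_1)$. Thus $g_0\le J_1$ and $g_t\le J_{t+1}-J_t+\Delta$, so
\[
\sum_{t=0}^{T-1}g_t\le B:=\I(\theta_2;\theta_1)+(T-1)\Delta.
\]
Summing \eqref{eq:reverse} and \eqref{eq:step} now yields $\Regret(T)\le\lambda dT/8+B/\lambda$. The infimum over $\lambda>0$ is $\sqrt{dTB/2}$. Dividing by $T$ and letting $T\to\infty$ gives the long-run bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:infinite}}

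The construction combines two standard devices: the environment seen from a random walk \citep{kipnis} and the hypercube lower bound for linear bandits \citep[Chapter 24]{book}.

\begin{proof}
Let $k\ge2$, $d=k+1$ and $p=k^{-3/2}$. Let $S_t$ be a walk on $\mathbb{Z}^3$, started at the origin, that stays put with probability $1-p$ and otherwise moves to a uniformly chosen neighbor. Independently, give the sites $x$ i.i.d.\ uniform labels $\xi(x)\in\{\pm1\}^k$. The shifted labeling $\omega_t=\xi(S_t+\cdot)$ is a reversible Markov chain, because the law of $\xi$ is shift invariant and the steps are symmetric. Fix a Borel injection $\iota$ from labelings into $\mathbb{R}$, and set
\[
\theta_t=\Big(\frac{\xi(S_t)}{4k},\ \iota(\omega_t)\Big)\in\mathbb{R}^d.
\]
This is a one-to-one function of $\omega_t$, so it too is a reversible Markov chain. Take a single context, $\mathcal{A}=\{\pm1\}^k$ and $\phi(a)=(a,0)$. Given the walk and the labels, let the rewards be independent, with values $\pm\frac12$ and means $\phi(a)^\top\theta_t\in[-\frac14,\frac14]$. Then (A1)--(A3) hold.

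Given $\theta_1$, the parameter $\theta_2$ is determined by one step of the walk. Hence $\I(\theta_3;\theta_2\mid\theta_1)$ is at most the entropy of a step, which is $O(p\log(1/p))$. It follows that $d\,\I(\theta_3;\theta_2\mid\theta_1)=O(k^{-1/2}\log k)$. The benchmark can play $\xi(S_t)$, so $\E[R_{t+1,*}]\ge(1-p)/4$.

Now fix a policy, a timestep $t$ and a coordinate $i\le k$. Condition on the whole walk and on all label coordinates except $b=\xi_i(S_{t+1})$, which remains a uniform sign. Let $P_\pm$ be the conditional laws of $(H_t,A_t)$ when $b=\pm1$, and let $N=\#\{1\le s\le t:S_s=S_{t+1}\}$. Flipping $b$ affects $N$ of the observed rewards. For each, it changes the probability of the value $\frac12$ by $1/(2k)$, within $[\frac14,\frac34]$. The divergence between Bernoulli laws with parameters $q$ and $q'$ is at most $(q-q')^2/(q'(1-q'))$, so the chain rule gives $\KL(P_+\|P_-)\le4N/(3k^2)$. By Pinsker's inequality, the conditional mean of $A_{t,i}\,b$ is
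\[
P_+(A_{t,i}=1)-P_-(A_{t,i}=1)\le\sqrt{\tfrac12\KL(P_+\|P_-)}\le\frac{\sqrt N}{k}.
\]
Simple random walk on $\mathbb{Z}^3$ is transient, so its expected number $G$ of visits to the origin is finite. Therefore $\E[N]\le\sum_{j\ge0}\Pr(S_j=0)=G/p$. The expected reward of the policy at timestep $t$ is thus
\[
\frac1{4k}\sum_{i=1}^k\E[A_{t,i}\,\xi_i(S_{t+1})]\le\frac{\sqrt{G/p}}{4k}=\frac{\sqrt G}{4}\,k^{-1/4}.
\]
Consequently $\overline{\Regret}\ge\frac14\big(1-p-\sqrt G\,k^{-1/4}\big)$. Taking $k$ large proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Keep the notation of Appendix~\ref{app:main}, and again assume $\I(\theta_2;\theta_1)<\infty$. Step 2, the inequalities \eqref{eq:chain} and the bound $J_t\le\I(\theta_2;\theta_1)$ used neither (A3) nor reversibility. Let $s_t=\I(\theta_t;\theta_{t+1}\mid H_t,\theta_{t+2})$. By the chain rule and (A1),
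\[
\I(\theta_{t+1};H_t\mid\theta_{t+2})+s_t=\I(\theta_{t+1};\theta_t\mid\theta_{t+2})=\Delta.
\]
The last equality holds because, for a stationary Markov chain, both sides equal $\I(\theta_2;\theta_1)-\I(\theta_3;\theta_1)$. With \eqref{eq:chain}, this gives $g_t+s_t\le J_{t+1}-J_t+\Delta$, and hence
\[
\sum_{t=0}^{T-1}(g_t+s_t)\le\I(\theta_2;\theta_1)+T\Delta.
\]

It remains to replace Step 1. Let $P$ be the law of $(H_t,\theta_t,\theta_{t+1},\theta_{t+2})$, and let $Q$ be obtained by redrawing $\theta_{t+1}$ given $(H_t,\theta_{t+2})$ alone, so that $\KL(P\|Q)=s_t$. The variable $F=\psi(C_t,\theta_t)^\top\theta_{t+1}$ lies in the reward interval under both laws. We have $\E_P[F]=\E[R_{t+1,*}]$, and the optimality of $\alpha_t$ gives $\E_Q[F]\le\E[X_*^\top\theta_{t+1}]$. Applying \eqref{eq:dv} and Hoeffding's lemma to $f=\lambda(F-\E_Q[F])$ yields
\[
\E[R_{t+1,*}]\le\E[X_*^\top\theta_{t+1}]+\frac\lambda8+\frac{s_t}{\lambda}.
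\]
Adding \eqref{eq:step} and summing over $t$, we obtain
\[
\Regret(T)\le\frac{\lambda(d+1)T}{8}+\frac{\I(\theta_2;\theta_1)+T\Delta}{\lambda}.
\]
Taking the infimum over $\lambda>0$ completes the proof.
\end{proof}

\end{document}
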